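# Convergence of Unregularized Online Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the last iterate of unregularized online gradient descent with the hinge loss in a Hilbert space. For nonincreasing step sizes, we prove that the risk converges to its infimum for every distribution with bounded inputs if and only if $\sum_t\eta_t=\infty$ and $\eta_t\log t\to0$. The condition is the same for convergence in probability, in expectation and almost surely. Thus the familiar conditions $\eta_t\to0$ and $\sum_t\eta_t=\infty$ are not enough. We also show that, with step size $T^{-1/2}$, the worst-case excess risk of a linear support vector machine after $T$ independent examples has exact order $T^{-1/2}\log T$. Both the upper and the lower bounds come from the one-step progress of the algorithm relative to a moving reference point.

## 1 Introduction

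Online learning algorithms process one example at a time and usually return their last iterate. A basic question is which step sizes make this iterate consistent. We answer it for online support vector machines.

Let $\mathcal W=\ell^2$, and let $(x_t,y_t)$ be independent examples from a distribution $\rho$ on $\mathcal W\times\mathbb R$ with bounded inputs. Through the feature map, this includes learning in any separable reproducing kernel Hilbert space with a bounded kernel. For a loss $\phi\ge0$ that is convex in its first variable, write
$$\mathcal E(w)=\mathbb E\,\phi(\langle w,x\rangle,y),\qquad \mathcal E^*=\inf_{w\in\mathcal W}\mathcal E(w).$$
The **unregularized online learning algorithm** is
$$w_1=0,\qquad w_{t+1}=w_t-\eta_t\,\phi'(\langle w_t,x_t\rangle,y_t)\,x_t,\tag{1.1}$$
where $\phi'$ is a subgradient. Throughout, the step sizes $\eta_t$ are deterministic, positive and nonincreasing. For the **hinge loss** $\phi(a,y)=(1-ya)_+$ with $y=\pm1$, we use the usual update
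$$w_{t+1}=w_t+\eta_t\,y_tx_t\,\mathbf 1\{y_t\langle w_t,x_t\rangle<1\}.\tag{1.2}$$

In finite dimension and with noisy data, convergence is characterized by
$$\lim_{t\to\infty}\eta_t=0\quad\text{and}\quad\sum_{t=1}^\infty\eta_t=\infty\tag{1.3}$$
for least squares [10], and for mirror descent with smooth losses under a growth condition [9]. In infinite dimension, the known sufficient conditions for general convex losses are stronger than (1.3) and do not match the known necessary ones [8, 11]. For the hinge loss, we find the exact condition.

**Theorem 1.** *For algorithm (1.2), the following are equivalent.*

*(a) For every $\rho$ with bounded inputs, $\mathcal E(w_t)\to\mathcal E^*$ in probability.*

*(b) For every $\rho$ with bounded inputs, $\mathcal E(w_t)\to\mathcal E^*$ almost surely and in expectation.*

*(c) The step sizes satisfy*
$$\lim_{t\to\infty}\eta_t\log t=0\quad\text{and}\quad\sum_{t=1}^\infty\eta_t=\infty.\tag{1.4}$$

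The condition $\eta_t\log t\to0$ is familiar in stochastic approximation, where it excludes rare excursions and gives almost sure convergence [2, 7]. Here it is needed even for convergence in probability. When it fails, one fixed distribution makes the risk large at a sequence of deterministic times, with probability tending to one.

## 2 Main Results

### 2.1 Statements of general results

Put $L=\limsup_{t\to\infty}\eta_t\log t\in[0,\infty]$. Our first result is the lower bound.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. If $\eta_t\to0$ and $L>0$, then there exist a distribution with $\|x\|\le2$ and integers $T_1<T_2<\cdots$ such that (1.2) satisfies*
$$\liminf_{m\to\infty}\big(\mathcal E(w_{T_m})-\mathcal E^*\big)\ge cL\qquad\text{almost surely.}$$

The second result matches it, and holds for every convex Lipschitz loss.

**Theorem 3.** *Assume $\mathcal E(0)<\infty$ and $\sup_a|\phi'(a,y)|\,\|x\|\le G$ almost surely.*

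*(a) Let $1\le m\le T$, $w\in\mathcal W$, $\varepsilon\in(0,1)$ and $\sigma=\eta_m+\sum_{t=m}^{T-1}\eta_t$. With probability at least $1-\varepsilon$,*
$$\mathcal E(w_T)-\mathcal E(w)\le\frac{\|w_m-w\|^2}{2\sigma}+G^2\eta_m\log\frac{2\sigma}{\varepsilon\eta_m}.\tag{2.1}$$
*The inequality also holds in expectation with $\varepsilon=1$.*

*(b) Under (1.3), $\limsup_t\mathcal E(w_t)\le\mathcal E^*+15G^2L$ almost surely. The same bound holds for $\limsup_t\mathbb E\,\mathcal E(w_t)$.*

The construction behind Theorem 2 also determines the rate for the standard constant step size.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. For every large $T$, there is a distribution in dimension at most $\log T$, with $\|x\|\le2$ and a risk minimizer of norm at most $C$, for which (1.2) with $\eta_t\equiv T^{-1/2}$ satisfies*
$$\mathcal E(w_T)-\mathcal E^*\ge c\,\frac{\log T}{\sqrt T}$$
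*with probability $1-o(1)$.*

By (2.1) with $m=1$, this order is exact.

### 2.2 Comparison and discussion

The last iterate of (1.1) was studied by Zhang [17] for constant step sizes, by Ying and Pontil [15] for least squares, and by Lin and Zhou [11] for general convex losses. Lei, Shi and Guo [8] considered losses with an $\alpha$-Hölder derivative and assumed that a minimizer exists. They proved convergence when $\sum_t\eta_t=\infty$ and $\eta_t^\alpha\sum_{k\le t}\eta_k^2\to0$. Their necessary condition is only $\sum_t\eta_t=\infty$.

For general convex Lipschitz objectives, Shamir and Zhang [13] proved the rate $T^{-1/2}\log T$. Harvey et al. [5] showed that the logarithm is needed, and Zamani and Glineur [16] found exact deterministic rates. Kornowski and Shamir [6] showed that no horizon-independent schedule attains the rate $T^{-1/2}$. These lower bounds use specially built convex functions that change with the horizon, and they do not apply to the hinge risk of a linear predictor. The one-dimensional lower bound of Beretta et al. [3] concerns general noise of bounded variance.

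In the other direction, the rate $T^{-1/2}$ is attainable for independent convex losses in every fixed dimension [18]. Theorem 4 shows that dimension $\log T$ already forces the full logarithm, even for the hinge loss. To our knowledge, Theorems 2 and 4 are the first results of this kind for support vector machines.

The lower bounds are the main contribution. The proof of Theorem 3 uses the moving comparator of [16] and of Liu and Zhou [12], and its statement in expectation is essentially known. We include it because the almost sure result needs $\log(1/\varepsilon)$ to enter (2.1) additively.

We do not treat step sizes that are not monotone. Necessity is proved for the hinge loss and the linear kernel on a ball of $\ell^2$, and we do not claim it for smooth losses or for the Gaussian kernel. The infimum of the risk in Theorem 2 is not required to be attained.

## 3 A Key Identity and Idea of Analysis

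Write $\mathbb E_t$ for expectation given the first $t-1$ examples. Let $h_t$ be the difference between the iterate, or a component of it, and a reference point. If $h_{t+1}=h_t+\Delta_t$, then
$$\|h_{t+1}\|^2-\|h_t\|^2=2\langle h_t,\mathbb E_t\Delta_t\rangle+2\langle h_t,\Delta_t-\mathbb E_t\Delta_t\rangle+\|\Delta_t\|^2.\tag{3.1}$$
This is the Hilbert space form of the one-step identity from which [9] derives both necessary and sufficient conditions. For the upper bound, our reference point is an average of past iterates. For the lower bound, it is a deterministic path along which the risk increases.

The lower bound has three ingredients.

1. Two frequent, nearly opposite examples leave a gap narrower than one step. The iterate either rests in the gap or keeps jumping across it. Only in the second case do these examples move the other coordinates.
2. Two rare examples switch between the two cases. They act as a feedback rule that makes a linear functional of the iterate follow a prescribed signal.
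3. The signal oscillates with amplitude of order $\eta_T$ on order $\log T$ successively shorter time scales. Each oscillation leaves excess risk of order $\eta_T$ in a new coordinate.

Accumulating error over time scales is the idea of [5]. Overshooting at a kink was exploited in [1], and the feedback rule is a form of sliding mode control [14].

**Definition 1.** A horizon $T$ is *admissible* if $\eta:=\eta_T$ satisfies
$$T^{-1/2}\le\eta\le1,\qquad \eta_t\le4\eta\ \text{ for }t\ge\sqrt T,\qquad\sum_{t<\sqrt T}\eta_t\le\eta T^{0.6}.$$
A *period* is an interval of integers $I\subset[T^{0.8},T)$ with $T^{0.9}\le|I|\le2T^{0.9}$. We write $\operatorname{Av}_I$ for the average over $t\in I$.

"With high probability" means with probability $1-o(1)$ as $T\to\infty$. Suppose $Y_t$ is determined by the first $t$ examples and $|Y_t|\le K$. Azuma's inequality and a union bound give, with high probability,
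$$\Big|\sum_{t\in I}(Y_t-\mathbb E_tY_t)\Big|\le CK\sqrt{|I|\log T}\quad\text{for all intervals }I\subset[1,T].\tag{3.2}$$
If the bound on $Y_t$ holds only on an event known before step $t$, we multiply $Y_t$ by the indicator of that event. We apply (3.2) to a number of sequences that does not depend on $T$.

The next lemma is a drift estimate in the style of Hajek [4]. It is proved in the appendix.

**Lemma 5.** *Let $T$ be admissible. Each statement below holds with high probability.*

*(a) Let $X_t\ge0$ be adapted, with $|X_{t+1}-X_t|\le d$ for $t\ge\sqrt T$. Suppose $\sqrt T\le s<t\le T$, and $\mathbb E_iX_{i+1}\le X_i-\lambda$ for every $i\in[s,t)$ with $X_i\ge K$. Then, for all such $s,t$,*
$$X_t\le\max\{K+d,\ X_s-\lambda(t-s)/2\}+Cd^2\lambda^{-1}\log T.$$

*(b) Let $h_{t+1}=h_t+\eta_t\zeta_t$, where $\|\zeta_t\|\le\delta$ and $\langle h_t,\mathbb E_t\zeta_t\rangle\le-\omega_t\le-\lambda\|h_t\|$. Assume $1\le\delta/\lambda\le T^{0.05}$ and $\|h_1\|\le\lambda\eta T^{0.65}$. Then*
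$$\|h_t\|\le C\eta\delta^2\lambda^{-1}\log T\quad(T^{0.75}\le t\le T),\qquad \operatorname{Av}_I\omega_t\le9\eta\delta^2\quad\text{for every period }I.$$

## 4 Necessary Condition for Convergence

Algorithm (1.2) and its risk depend only on the law of $yx$. We specify this law by its atoms, and put any remaining probability at $0$. An atom $x$ is *active* if $\langle w,x\rangle<1$. It *fires* if it is drawn while active, in which case $\eta_tx$ is added to the iterate.

### 4.1 Rigid blocks

Let $\nu\le1/48$ be a small absolute constant, to be fixed in Section 4.4. We use mutually orthogonal objects: a unit vector $e$, finite-dimensional spaces $H_k$, and unit vectors $e_k'$.

*Block $k$* consists of:

- two vectors $a_k,w_k^*\in H_k$;
- finitely many *passive atoms* in $H_k$;
- at most two *control atoms* $\nu e+x+\kappa_ke_k'$, with $x\in H_k$ and $0\le\kappa_k\le1$.

The block has *size* at most $\delta_k$ if $a_k$ and the $H_k$-components of its atoms have norm at most $\delta_k$. We will always have $\sum_k\delta_k^2\le\nu^2$. There are two further atoms,
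$$\mathsf A=e,\qquad \mathsf B=a-e,\qquad\text{where }a=\sum_ka_k,$$
each of probability $1/24$. All atoms then have norm at most $2$.

Write $p_x$ for the probability of an atom $x$. Let $P_k$ be the contribution of the passive atoms of block $k$ to the risk, and put
$$\Omega_k(h)=\tfrac12\big(P_k(w_k^*+h)-P_k(w_k^*)\big),\qquad h\in H_k.$$

**Definition 2.** Block $k$ is *rigid* if, for some $\lambda_k\in(0,\delta_k]$ and all $h\in H_k$,
$$\Omega_k(h)\ge\lambda_k\|h\|,\qquad\Omega_k(h)\ge\tfrac1{24}|\langle a_k,h\rangle|+\sum_{x\text{ control}}p_x|\langle x,h\rangle|.$$

**Lemma 6.** *Let block $k$ be rigid, and write the $H_k$-component of $w$ as $w_k^*+h$. Replacing it by $w_k^*$ lowers the risk by at least $\Omega_k(h)$. Along the algorithm, $h_{t+1}=h_t+\eta_t\zeta_t$ with $\|\zeta_t\|\le\delta_k$ and $\langle h_t,\mathbb E_t\zeta_t\rangle\le-\Omega_k(h_t)$.*

*Proof.* The replacement lowers $P_k$ by $2\Omega_k(h)$. The only other atoms affected are $\mathsf B$ and the control atoms of the block. Their contribution rises by at most $\Omega_k(h)$.

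Similarly, by convexity, the passive atoms contribute at most $-2\Omega_k(h_t)$ to $\langle h_t,\mathbb E_t\zeta_t\rangle$. The other atoms contribute at most $\Omega_k(h_t)$. ∎

### 4.2 A forced gradient flow

Let $J$ be large, $N=16^J$, $\alpha=1/60$ and $\theta=1/1500$. Divide $[0,1]$ into $J$ *phases* of lengths
$$d_j=\frac{15\cdot16^{-j}}{1-16^{-J}},$$
ending at $D_j=d_1+\dots+d_j$. Put $\mu_j=2\alpha/(\theta d_j)$. For $v=(v_0,v_1,\dots,v_J,v_1',\dots,v_J')$, define
$$s_j=\sqrt{\mu_j}\,v_j,\qquad R(v)=\sum_{j=1}^J(-1)^js_j,$$
$$Q(s)=\sum_{j=1}^J\big[\tfrac12(s_j)_++(-s_j)_+\big]+\tfrac12\sum_{j<J}(s_{j+1}-2s_j)_+,$$
$$F(v)=\max\{|2-v_0|,|R(v)|\}+2\theta R(v)+\theta Q(s)+\frac1N\sum_{j=1}^J\Big|v_j'-\frac{D_j}N\Big|.$$

We have $\mu_j\ge1$ and $\|\nabla R\|^2=\sum_j\mu_j\le4N$. The function $F$ vanishes at the point $v^*$ with $v_0=2$, $s=0$ and $v_j'=D_j/N$. Moreover,
$$F(v)\ge\max\Big\{\frac{|R(v)|}2,\ \frac{\|v-v^*\|}N,\ \frac\theta2\sum_j|s_j|\Big\}.\tag{4.1}$$

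With $y_\pm=2-v_0\pm R(v)$, the first two terms of $F$ sum to $\frac12(|y_+|+2\theta y_+)+\frac12(|y_-|-2\theta y_-)$. Hence
$$F=\sum_i(\ell_i)_+,\qquad\|\nabla\ell_i\|\le N,\qquad\sum_i|\ell_i(0)|\le5,\tag{4.2}$$
with at most $6J$ affine functions $\ell_i$.

**Lemma 7.** *Let $\vartheta^*(\tau)=(2+(-1)^j)\theta$ during phase $j$. There is a continuous path $V$, linear on each phase, with $V(0)=0$, $\|\dot V\|\le N$ and*
$$\vartheta^*(\tau)\nabla R-\dot V(\tau)\in\partial F(V(\tau))\tag{4.3}$$
*inside each phase. It satisfies $|R(V(\tau))|\le0.02$, and $s_j\ge0.8\alpha$ for all $j$ at $\tau=1$.*

*There is also a linear functional $\Lambda$, depending only on $v'$, with $\|\nabla\Lambda\|\le N^3$ and $\Lambda(V(\tau))=R(V(\tau))$.*

*Proof.* Set $v_0(\tau)=\tau$ and $v_j'(\tau)=\min\{\tau,D_j\}/N$. During phase $j$, keep $s_i=0$ for $i>j$, and set
$$\dot s_i=\mu_i\theta\big((-1)^{i-j}-\tfrac12\big),\qquad i\le j.$$
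In this phase, $s_{j-k}$ changes by $\alpha16^{-k}(2(-1)^k-1)$. So each $s_j$ rises from $0$ to $\alpha$ in its own phase, and afterwards stays in $[0.8\alpha,1.2\alpha]$.

The change of $R$ in phase $j$ is
$$(-1)^j\alpha\sum_{k=0}^{j-1}16^{-k}\big(2-(-1)^k\big).$$
These changes alternate in sign, and their magnitudes increase and are at most $1.2\alpha$. Therefore $|R(V)|\le1.2\alpha=0.02<2-v_0$.

It follows that (4.3) holds in the coordinates $v_0$ and $v'$. For the others, we need a subgradient of $Q$ with entries $1/2$ for $i\le j$ and $(-1)^{i-j}$ for $i>j$.

For $i\le j$, we have $s_i>0$ and $s_{i+1}<2s_i$, which gives the entry $1/2$. Group the remaining indices into pairs $(j+1,j+2),(j+3,j+4),\dots$. For each pair $(i,i+1)$, the terms $\frac12(s_{i+1}-2s_i)_+$ and $\frac12(s_{i+1})_+$ supply the subgradient $(-1,1)$. If $J$ is unpaired, $(-s_J)_+$ supplies $-1$. Choose $0$ for all the remaining terms.

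Finally, let $\varrho_j$ be the slope of $R(V)$ in phase $j$, and put $\varrho_{J+1}=0$. Then $|\varrho_j|\le N/2$, and $\Lambda(v)=N\sum_j(\varrho_j-\varrho_{j+1})v_j'$ has the required properties. ∎

### 4.3 A block for a given horizon

Fix rigid blocks $0,\dots,m-1$ and numbers $q\in(0,1)$ and $\delta>0$ with $\delta^2\le\nu^2q$. Let $T$ be a large admissible horizon with $\eta\le q/100$. Put
$$\Delta=2+0.15\eta-\sum_{k<m}\langle a_k,w_k^*\rangle,\tag{4.4}$$
and assume $|\Delta|\le q/8$.

Let $J$ be the largest integer with $N=16^J\le T^{1/1000}$. Set
$$\gamma_t=\frac{\eta_t}\eta,\quad n=\sum_{t<T}\gamma_t,\quad\pi=N^{-14},\quad p=T^{-0.1},\quad\beta=\frac\delta2(\eta\sqrt T)^{-1/2}.$$
Then $T-1\le n\le5T$. Let $0\le\kappa\le1/T$.

Take $H_m=\mathbb R^{2J+1}\oplus\mathbb Re_b$. Introduce coordinates $(v,b)$ by writing the $H_m$-component of $w$ as
$$\eta\sqrt n\,v+\beta^{-1}(1+\eta b)\,e_b.$$
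The point $w_m^*$ has coordinates $(v^*,0)$, and
$$a_m=\nabla R/\sqrt n+\Delta\beta e_b.$$
With $\pi_i=\pi-\eta\ell_i(0)$, the atoms of block $m$ are as follows.

| Type | Vector | Probability |
|---|---|---|
| passive | $\beta e_b$ | $2q$ |
| passive | $-\beta e_b$ | $q$ |
| passive, one for each $\ell_i$ | $\pi^{-1}\big(\pi_i\beta e_b-\nabla\ell_i/\sqrt n\big)$ | $\pi$ |
| control $\mathsf C$ | $\nu e+(1-\nu-0.01\nu\eta)\beta e_b+\kappa e_m'$ | $p$ |
| control $\mathsf D$ | $\nu e+(1-\nu)\beta e_b+N^5\nabla(R-\Lambda)/\sqrt n+\kappa e_m'$ | $p$ |

**Lemma 8.** *For large $T$, this block has total probability at most $4q$, has size at most $\delta$, and is rigid. Moreover, $\Omega_m\ge\eta F(v)/2$.*

*Proof.* The total probability is at most $3q+6J\pi+2p\le4q$. The $e_b$-components are bounded by
$$\delta_b:=\beta(1+5\eta N^{14})\le\delta/2+o(1).$$
The components in $\mathbb R^{2J+1}$ have norm at most $N^{15}/\sqrt n$. This gives the size bound.

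The atom associated with $\ell_i$ contributes exactly $\eta(\ell_i(v)-\pi_ib)_+$ to the risk. The first two atoms contribute at least $2q+q\eta|b|$, with equality at $b=0$. Since $\sum_i|\pi_i|\le6J\pi+5\eta\le q/8$, we obtain
$$\Omega_m\ge\frac\eta2\Big(F(v)+\frac q2|b|\Big).\tag{4.5}$$
The second right-hand side in Definition 2 is at most
$$\eta\Big[\frac{|R(v)|}{24}+\Big(\frac q{192}+2p\Big)|b|+pN^9\|v-v^*\|\Big].$$
As $p\le N^{-100}$, rigidity follows from (4.1) and (4.5). ∎

### 4.4 The iterates follow the path

**Proposition 9.** *There are absolute constants $\nu,c_0>0$ such that the following holds. In the setting of Section 4.3, assume that:*

*(i) on every run, the control atoms of blocks $k<m$ fire at most $T^{0.6}$ times before $T$;*

*(ii) the blocks $k>m$, if any, satisfy $\sum_{k>m}\delta_k^2\le T^{-2}$, and their control atoms have total probability at most $T^{-2}$.*

*Then $\mathcal E(w_T)-\mathcal E^*\ge c_0\eta\log T$ with high probability, uniformly over the later blocks.*

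*Proof.* We work on the event that all uses of (3.2) and Lemma 5 succeed and that no later control atom is drawn before $T$. Implied constants may depend on $q,\delta,\nu$ and the earlier blocks, except that those in $O(\nu)$ are absolute.

Define
$$u_t=\frac{\langle w_t,e\rangle-1}\eta,\qquad r_t=\frac{\langle w_t,a\rangle-2}\eta,\qquad\vartheta_t=\frac1{24}\mathbf 1\{u_t>r_t\}.$$
Atom $\mathsf A$ is active exactly when $u_t<0$, and $\mathsf B$ exactly when $u_t>r_t$. Write $(v(t),b_t)$ for the coordinates of $w_t$ in $H_m$.

**Step 1: the earlier blocks and the coordinate $b$.** The mean increment in direction $e_b$, divided by $\eta_t\beta$, is at least $q/2$ when $b_t<0$ and at most $-q/2$ when $b_t\ge0$. Indeed, the atoms other than $\pm\beta e_b$ contribute at most $q/8+q/192+2p$ in absolute value.

Lemma 5(b) therefore applies to $h_t=\eta b_t/\beta$, with size $\delta_b$, $\lambda=\beta q/2$ and $\omega_t=\eta q|b_t|/2$. For $t\ge T^{0.75}$ and every period $I$, it gives
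$$|b_t|=O(\delta_b^2\log T),\qquad\operatorname{Av}_I|b_t|\le18\nu^2.$$
Since $\eta\delta_b^2=O(N^{28}T^{-1/2})$, it follows that
$$\sum_i|\pi_i|\,|b_t|\le(6JN^{-14}+5\eta)|b_t|\le N^{-13}.\tag{4.6}$$

Let $h_t^{(k)}$ be the deviation of the $H_k$-component from $w_k^*$. By (4.4),
$$r_t=0.15+R(v(t))+\xi_t,\tag{4.7}$$
where
$$\xi_t=\Delta\, b_t+\eta^{-1}\sum_{k<m}\langle a_k,h_t^{(k)}\rangle+\eta^{-1}\sum_{k>m}\langle a_k,w_t\rangle.$$
The last term has absolute value at most $n\sum_{k>m}\delta_k^2\le5/T$. Apply Lemmas 6 and 5(b) to each earlier block, using $|\langle a_k,h\rangle|\le24\,\Omega_k(h)$. This gives $|\xi_t|=O(\log T)$ for $t\ge T^{0.75}$, and $\operatorname{Av}_I|\xi_t|\le235\nu^2$.

Call a step *good* if $|\xi_t|\le0.02$ and $|b_t|\le\nu/200$. By Markov's inequality, all but a fraction $O(\nu)$ of the steps in every period are good.

**Step 2: one-step progress relative to $V$.** Put
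$$\tau_t=\frac1n\sum_{i<t}\gamma_i,\qquad h_t=v(t)-V(\tau_t),\qquad z_t=R(h_t).$$
We have $v(t+1)=v(t)+\gamma_t\zeta_t/n$ with $\|\zeta_t\|\le N^{15}$. In particular, $\|v(t)\|\le N^{15}$. The conditional mean is
$$\mathbb E_t\zeta_t=-g_t+\vartheta_t\nabla R+O(pN^9),$$
where $g_t$ is a subgradient of $\sum_i(\ell_i-\pi_ib_t)_+$ at $v(t)$.

For $t\ge T^{0.75}$, this function is uniformly within $N^{-13}$ of $F$, by (4.6). Adding its subgradient inequality to the one in (4.3) gives, for almost every $\tau$,
$$\big\langle v(t)-V(\tau),\,\mathbb E_t\zeta_t-\dot V(\tau)\big\rangle\le(\vartheta_t-\vartheta^*(\tau))\,R(v(t)-V(\tau))+3N^{-13}.$$
Integrate over $\tau\in[\tau_t,\tau_{t+1}]$, insert the result in (3.1), and sum from $t_1=\lceil T^{0.75}\rceil$. There are three error terms:

- The initial term is $\|h_{t_1}\|^2=O(N^{30}T^{-1/2})$.
- The squared increments and the replacement of $V(\tau)$ by $V(\tau_t)$ cost $O(N^{30}/T)$.
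- By (3.2), the martingale sum is $O(N^{30}\sqrt{\log T/T})$.

Since $|\vartheta^*-2\theta|=\theta$, we obtain, for $t_1\le t\le T$,
$$\|h_t\|^2\le\frac2n\sum_{i=t_1}^{t-1}\gamma_i\big[(\vartheta_i-2\theta)z_i+\theta|z_i|\big]+O(N^{-13}).\tag{4.8}$$

The coordinates $v'$ appear in separate terms of $F$ and do not appear in $R$. The same argument on these coordinates alone bounds their squared error by $O(N^{-13})$. Therefore
$$|\Lambda(v(t))-R(V(\tau_t))|\le N^{-3}.\tag{4.9}$$

The bracket in (4.8) is at most $|z_i|\le2\sqrt N\|h_i\|$. Taking the maximum over $t$ gives $\|h_t\|\le5\sqrt N$. Hence $|z_t|\le10N$ and $|r_t|\le11N$ for $t\ge t_1$.

When $|u_t|\ge12N$, exactly one of $\mathsf A,\mathsf B$ is active, and it moves $u_t$ towards zero. The drift of $|u_t|$ is then at most $-(1/24-\nu)\le-1/48$. As $|u_{t_1}|=O(T^{0.75})$, Lemma 5(a) yields
$$|u_t|\le N^2\qquad(T^{0.8}\le t\le T).\tag{4.10}$$

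**Step 3: the control atoms.** Put $\iota_t=\kappa\langle w_t,e_m'\rangle/\eta$, which lies in $[0,5/T]$. Substitution in the table shows that
$$\mathsf C\text{ is active}\iff\nu(u_t-0.01)+(1-\nu-0.01\nu\eta)b_t+\iota_t<0,$$
$$\mathsf D\text{ is active}\iff N^5(R-\Lambda)(v(t))+\nu u_t+(1-\nu)b_t+\iota_t<0.$$
Thus, at a good step, $\mathsf C$ is active if $u_t<0$ and inactive if $u_t\ge0.02$. By (4.9) and (4.10), at every step $t\ge T^{0.8}$, $\mathsf D$ is active if $z_t\le-N^{-2}$ and inactive if $z_t\ge N^{-2}$.

We claim that, for every period $I$,
$$z_t\le-N^{-2}\text{ throughout }I\ \Longrightarrow\ \operatorname{Av}_I\mathbf 1\{u_t>r_t\}\ge\tfrac15,\tag{4.11}$$
$$z_t\ge N^{-2}\text{ throughout }I\ \Longrightarrow\ \operatorname{Av}_I\mathbf 1\{u_t>r_t\}\le\tfrac1{250}.\tag{4.12}$$

Put $U_t=u_t/\gamma_t$, and let $k_t$ be the number of active atoms among $\mathsf C,\mathsf D$. The difference $u_{t+1}/\gamma_t-U_t$ is $1$ if $\mathsf A$ fires, $-1$ if $\mathsf B$ fires, $\nu$ if a control atom fires, and $0$ otherwise. Since $\gamma_t\in[1,4]$ is monotone, (4.10) gives
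$$\sum_{t\in I}|U_{t+1}-u_{t+1}/\gamma_t|\le N^2.$$

Let $\Psi$ have supremum norm and Lipschitz constant $O(N^2)$ on $[-2N^2,2N^2]$. Telescope $\Psi(U_t)$ over $I$. The endpoints and the variation of $\gamma_t$ cost $O(N^4)$. By (i), the earlier control atoms cost $O(N^2T^{0.6})$. By (3.2), the other increments may be replaced by their conditional means at a cost of $O(N^2\sqrt{T\log T})$. Dividing by $|I|$ and dropping time indices gives
$$\begin{aligned}&\tfrac1{24}\operatorname{Av}_I\big[\mathbf 1_{u<0}(\Psi(U+1)-\Psi(U))+\mathbf 1_{u>r}(\Psi(U-1)-\Psi(U))\big]\\&\qquad+p\operatorname{Av}_I\big[k(\Psi(U+\nu)-\Psi(U))\big]=O(T^{-1/4}).\end{aligned}\tag{4.13}$$

Taking $\Psi(U)=U$ gives
$$\operatorname{Av}_I\mathbf 1_{u<0}=\operatorname{Av}_I\mathbf 1_{u>r}+o(1).\tag{4.14}$$
Next, let $\chi$ be a fixed smooth $1$-periodic function with mean $\bar\chi$. Take for $\Psi$ a periodic primitive of $\chi-\bar\chi$. The first line of (4.13) vanishes, and dividing by $p\nu$ gives
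$$\operatorname{Av}_I[k\chi(U)]=\bar\chi\operatorname{Av}_Ik+O(\nu).\tag{4.15}$$

*Proof of (4.11).* Here $1\le k\le2$. By (4.7) and Lemma 7, $r\le0.19$ at good steps. Choose $\chi\ge0$ with mean $1/4$ and $\chi=1$ on $[0,0.2]$. At a good step, either $u<0$, or $u>r$, or $\chi(U)=1$. By (4.14) and (4.15),
$$1\le2\operatorname{Av}_I\mathbf 1_{u>r}+\tfrac12+O(\nu).$$
This gives (4.11) for small $\nu$.

*Proof of (4.12).* Here $\mathsf D$ is inactive, and $r\ge0.11$ at good steps. Choose a nonzero $\chi$ with $0\le\chi\le1$, supported in $(0.02,0.025)+\mathbb Z$. Apply (4.13) to $\Psi(U)=\chi(U)(-\lfloor U\rfloor)_+$, which is smooth because $\chi$ vanishes near the integers. The control term is $O(pN^2)=o(1)$, so
$$\operatorname{Av}_I[\chi(U)\mathbf 1_{u<0}]=\operatorname{Av}_I[\chi(U)\mathbf 1_{U<1,\ u>r}]+o(1).$$
If $\chi(U)>0$ and $U<1$, then $u<0.1$. Good steps therefore contribute nothing to the right side, which is $O(\nu)$.

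At good steps we also have $k\ge\mathbf 1_{u<0}$ and $k\chi(U)=\chi(U)\mathbf 1_{u<0}$. Now (4.15) gives
$$\bar\chi\operatorname{Av}_I\mathbf 1_{u<0}\le\operatorname{Av}_I[\chi(U)\mathbf 1_{u<0}]+O(\nu)=O(\nu).$$
With (4.14), this gives (4.12) for small $\nu$. We fix $\nu$ so that both claims hold.

**Step 4: conclusion.** Partition $[T^{0.8},T)$ into periods. On each period, $z_t$ varies by at most $N^{17}T^{-0.1}\le N^{-2}$. Let $z_I$ be its first value on $I$.

If $z_I<-2N^{-2}$, then (4.11) and $\gamma_t\in[1,4]$ give
$$\sum_I\gamma_t\vartheta_t\ge\frac1{480}\sum_I\gamma_t\ge3\theta\sum_I\gamma_t.$$
If $z_I>2N^{-2}$, then (4.12) gives $\sum_I\gamma_t\vartheta_t\le\theta\sum_I\gamma_t$. In both cases,
$$\sum_I\gamma_t\big[(\vartheta_t-2\theta)z_I+\theta|z_I|\big]\le0.$$
In the remaining case, $|z_t|\le3N^{-2}$ on $I$. The steps before $T^{0.8}$ contribute $O(NT^{-0.2})$ to (4.8). Altogether, $\|h_T\|^2=O(N^{-2})$.

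By Lemma 7 and the Cauchy–Schwarz inequality, at time $T$,
$$\sum_j|s_j|\ge0.8\alpha J-2\sqrt N\|h_T\|\ge\alpha J/2.$$
Lemmas 6 and 8 and (4.1) now give
$$\mathcal E(w_T)-\mathcal E^*\ge\frac\eta2F(v(T))\ge\frac{\alpha\theta}8\,\eta J\ge c_0\eta\log T.\qquad∎$$

## 5 Sufficient Condition and Almost Sure Convergence

*Proof of Theorem 3.* (a) Write $g_t=\phi'(\langle w_t,x_t\rangle,y_t)x_t$. Then $\|g_t\|\le G$ and $\mathbb E_tg_t\in\partial\mathcal E(w_t)$. For $m\le t\le T$, put $\sigma_t=\eta_m+\sum_{i=t}^{T-1}\eta_i$, and define
$$\bar w_m=w,\qquad d_t=\frac{w_t-\bar w_t}{\sigma_t},\qquad\bar w_{t+1}=\bar w_t+\eta_td_t,\qquad\Phi_t=\frac{\|w_t-\bar w_t\|^2}{2\sigma_t}+\mathcal E(\bar w_t).$$

The convex function $s\mapsto\mathcal E(\bar w_t+sd_t)$ has the subgradient $\langle\mathbb E_tg_t,d_t\rangle$ at $s=\sigma_t\ge\eta_t$. Hence
$$\mathcal E(\bar w_{t+1})-\mathcal E(\bar w_t)\le\eta_t\langle\mathbb E_tg_t,d_t\rangle.$$
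Expanding the squared norm of $w_{t+1}-\bar w_{t+1}=\sigma_{t+1}d_t-\eta_tg_t$ then gives
$$\Phi_{t+1}-\Phi_t\le Z_t+\frac{G^2\eta_t^2}{2\sigma_{t+1}},\qquad Z_t=\eta_t\langle\mathbb E_tg_t-g_t,d_t\rangle-\frac{\eta_t}2\|d_t\|^2.$$

Hoeffding's lemma and $\eta_t\le\eta_m$ imply $\mathbb E_t\exp\big(Z_t/(G^2\eta_m)\big)\le1$. So $\sum_{t=m}^{T-1}Z_t$ has nonpositive mean. It is at most $G^2\eta_m\log(1/\varepsilon)$ with probability at least $1-\varepsilon$.

Since $\eta_t\le\sigma_{t+1}$, we have $\eta_t/\sigma_{t+1}\le2\log(\sigma_t/\sigma_{t+1})$. The remaining terms therefore sum to at most $G^2\eta_m\log(\sigma/\eta_m)$. Finally,
$$\mathcal E(w_T)\le\mathcal E(\bar w_T)+G\|w_T-\bar w_T\|\le\Phi_T+G^2\eta_m/2.$$
This proves (a).

(b) Assume $L<\infty$, and put $S_t=\sum_{i<t}\eta_i$. For large $T$, let $m$ be the first index with $S_m\ge S_T^{1/3}$. Apply (a) with $\varepsilon=S_T^{-4}$.

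Since $\|w_m\|\le GS_m$ and $\sigma/S_T\to1$, the first term in (2.1) tends to zero. Also, $\log S_T\le3\log(m\eta_1)$ and $\eta_m\log(1/\eta_m)\to0$. Thus, with probability at least $1-S_T^{-4}$, and also in expectation,
$$\mathcal E(w_T)\le\mathcal E(w)+15G^2L+o(1).$$

Apply the Borel–Cantelli lemma at the times $t_k=\min\{t:S_t\ge\sqrt k\}$. For $t_k\le t<t_{k+1}$,
$$|\mathcal E(w_t)-\mathcal E(w_{t_k})|\le G^2(\sqrt{k+1}-\sqrt k)\to0.$$
Letting $w$ run through a minimizing sequence completes the proof. ∎

## 6 Proving the Explicit Results

Both lower bounds start from the same block $0$. Let $H_0=\mathbb Re_0$ and $\delta_0=\nu/2$. The passive atoms are $\frac12\delta_0e_0$, with probability $2/5$, and $-\frac12\delta_0e_0$, with probability $1/5$. There are no control atoms. Put $a_0=\delta_0e_0$ and $w_0^*=2e_0/\delta_0$. Then $\langle a_0,w_0^*\rangle=2$ and $\Omega_0(h)\ge|\langle a_0,h\rangle|/20$, so the block is rigid.

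*Proof of Theorem 2.* We first show that, for each $0<L'<L$, there are arbitrarily large admissible horizons with $\eta_T\log T\ge L'$. For large such $T$, only the condition $\eta_{T'}\le4\eta_T$ with $T'=\lceil\sqrt T\rceil$ can fail. If it does, then
$$\eta_{T'}\log T'\ge2\eta_T\log T.$$
Suppose it failed for all such $T$ beyond some $T^*$. Iterating $T\mapsto T'$ from arbitrarily large starting values would make $\eta_t\log t$ unbounded on $\{1,\dots,T^*\}$, which is impossible.

We now build blocks $m=1,2,\dots$ inductively. Put $T_0=1$ and
$$q_m=2^{-m-4},\qquad\delta_m^2=\min\{\nu^2q_m,\ 2^{-m}T_{m-1}^{-2}\}.$$
Choose an admissible $T_m>T_{m-1}$ such that
$$\eta_{T_m}\log T_m\ge\min\{L/2,m\},\qquad\eta_{T_m}\le\frac{q_{m+1}}{100},\qquad2T_m^{-0.1}\le2^{-m}T_{m-1}^{-2}.$$
Use the block of Section 4.3 with $q=q_m$, $\delta=\delta_m$ and $\kappa_m=1/T_m$.

In (4.4), $\Delta=0.15\eta_{T_1}$ for $m=1$, and $\Delta=0.15(\eta_{T_m}-\eta_{T_{m-1}})$ afterwards. Hence $|\Delta|\le q_m/8$. The total probability of all atoms is at most $\frac1{12}+\frac35+\frac14<1$. Our choices also give condition (ii) of Proposition 9 at every stage.

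To check (i), note that an atom fires only when $\langle w_t,x\rangle<1$. Thus
$$\|w_{t+1}\|^2\le\|w_t\|^2+2\eta_t+4\eta_t^2,$$
and $\|w_T\|=O(\sqrt T)$ on every run. Each firing of a control atom of block $k$ before $T$ raises $\langle w,e_k'\rangle$ by at least $\kappa_k\eta_T$, and no atom lowers this coordinate. So the earlier control atoms fire $O(\sqrt{T_m}\log T_m)$ times before $T_m$, with a constant that is fixed before $T_m$ is chosen.

We can therefore take $T_m$ so large that Lemma 8 and (i) hold, and Proposition 9 fails with probability at most $2^{-m}$. By the Borel–Cantelli lemma, almost surely,
$$\mathcal E(w_{T_m})-\mathcal E^*\ge c_0\min\{L/2,m\}\qquad\text{for all large }m.\qquad∎$$

*Proof of Theorem 4.* With $\eta_t\equiv T^{-1/2}$, the horizon $T$ is admissible. Use only blocks $0$ and $1$, with $q=1/32$, $\delta^2=\nu^2q$ and $\kappa=0$. Conditions (i) and (ii) are vacuous, and the dimension is $2J+4\le\log T$. Proposition 9 gives the lower bound.

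It remains to bound a minimizer. By Lemma 6, we may fix its block components at $w_0^*$ and $w_1^*$. As a function of $u=(\langle w,e\rangle-1)/\eta$, the risk is then
$$\frac\eta{24}\big[(-u)_++(u-0.15)_+\big]$$
plus a function with Lipschitz constant at most $2p\nu\eta$. It is therefore minimized at some $u\in[0,0.15]$. Here $\beta=\delta/2$, $\eta\sqrt n\le1$ and $\|v^*\|\le3$, so the norm of this minimizer is bounded by an absolute constant. ∎

*Proof of Theorem 1.* Theorem 3(b) shows that (c) implies (b), and (b) implies (a). Assume (a).

Suppose $\sum_t\eta_t<\infty$. Take a single atom $x\ne0$ with $\|x\|^2\sum_t\eta_t\le1/2$. Then $\mathcal E^*=0$ and $\mathcal E(w_t)\ge1/2$ for all $t$, a contradiction.

Suppose $\eta_t\not\to0$. Take the atoms $e$ and $-e/2$, each with probability $1/2$. On $\mathbb Re$, the risk is coercive and has the unique minimizer $e$, so (a) forces $w_t\to e$ in probability. But near $e$, the iterate moves by $-\eta_te/2$ with probability $1/2$, again a contradiction.

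Hence (1.3) holds, and Theorem 2 gives $L=0$. This proves (c). ∎

## Appendix

*Proof of Lemma 5.* (a) Apply (3.2) to the increments of $X_t$. Over any $k$ consecutive steps that each start at a value at least $K$, the total increment is at most
$$-\lambda k+Cd\sqrt{k\log T}\le-\lambda k/2+C'd^2\lambda^{-1}\log T.$$
Use this from the step after the last $i\in[s,t)$ with $X_i<K$, or from $s$ if there is no such $i$.

(b) For $h\ne0$,
$$\|h+\eta_t\zeta\|\le\|h\|+\eta_t\frac{\langle h,\zeta\rangle}{\|h\|}+\frac{\eta_t^2\|\zeta\|^2}{2\|h\|}.$$
So, for $t\ge\sqrt T$, the drift of $\|h_t\|$ is at most $-\lambda\eta/2$ whenever $\|h_t\|\ge4\eta\delta^2/\lambda$. Its increments are at most $4\eta\delta$ in absolute value. By admissibility, $\|h_{\lceil\sqrt T\rceil}\|\le2\lambda\eta T^{0.65}$. Part (a) now gives
$$\|h_t\|\le K:=C\eta\delta^2\lambda^{-1}\log T\qquad(t\ge T^{0.75}).$$

Summing (3.1) over a period and using (3.2), we obtain
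$$2\eta\sum_{t\in I}\omega_t\le K^2+C\eta\delta K\sqrt{|I|\log T}+16\eta^2\delta^2|I|.$$
Since $\delta/\lambda\le T^{0.05}$ and $|I|\ge T^{0.9}$, the first two terms are $o(\eta^2\delta^2|I|)$. This proves the bound on the average. ∎
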